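# A speed limit for $L_2$ regularization schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained with a small $L_2$ parameter $\lambda$ needs a time of order $1/\lambda$ to benefit from it. Lewkowycz and Gur-Ari proposed to shorten this wait by decaying $\lambda$ during training. We ask how much a schedule can gain under gradient flow on MSE loss, when the goal is the minimum-norm interpolant. For linear models the gain is exponential.

We construct a ReLU network with two training samples, and an open set of initializations from which every schedule remains at distance $\Omega(1/T)$ from this interpolant at time $T$. The schedule may be large, non-monotone or adaptive, and the width may be any number from two upward. At width two the bound is attained by a schedule that decays as $16/t$.

We then study general smooth models near a nondegenerate interpolant of locally minimal norm, assuming that an explicit drift vector is nonzero. For small non-increasing schedules and an open set of initializations, the optimal parameter error is $(C_*+o(1))/T$, and we give a formula for $C_*$. Schedules with $m$ levels lose a factor of the order of the $m$-fold iterated logarithm of $T$. In this setting, scheduling gains exactly one logarithm over a tuned constant.

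## 1 Introduction

Lewkowycz and Gur-Ari (2020) observed two regularities in overparameterized networks trained with $L_2$ regularization. The time to peak performance is proportional to $1/\lambda$, and the performance reached at that time improves to a plateau as $\lambda\to0$. Reaching the plateau is therefore expensive. Their AutoL2 algorithm reduces the cost by starting with a large $\lambda$ and repeatedly dividing it by 10.

For gradient flow on MSE loss, the plateau has a precise counterpart. As $\lambda\to0$, training slowly minimizes the parameter norm among interpolants, and under regularity assumptions it ends near a local minimizer (Boursier et al., 2025). We can therefore ask how quickly the best schedule reaches the minimum-norm interpolant.

In a linear model the answer is simple. Hold $\lambda$ fixed for half of the training time $T$, and then set it to zero. The first half removes the weights that the data do not see, and the second half removes the bias caused by regularization. The error is $O(e^{-cT})$. This paper shows that nonlinear networks can behave very differently.

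### 1.1 Our contribution

We consider the flow
$$\dot\theta=-\nabla L(\theta)-\lambda(t)\theta,\qquad L(\theta)=\tfrac12\|F(\theta)-y\|^2, \tag{1}$$
where $F(\theta)\in\mathbb R^N$ collects the outputs on the training set. A *schedule* is a locally integrable function $\lambda\ge0$. It may depend on the data, on the initialization and on $T$. Our lower bounds therefore also cover schedules that are chosen adaptively.

1. For an explicit ReLU network and an open set of initializations, no schedule gets closer than order $1/T$ to the minimum-norm function. The bound comes from a differential inequality in which $\lambda$ does not appear, and the constant in that inequality is optimal (Theorem 1).
2. For smooth models near a nondegenerate solution with nonzero drift, we find the exact constant in the $1/T$ law among small non-increasing schedules, on an open set of initializations (Theorem 2). With $m$ levels the optimal error is $\Theta(\log^{(m)}T/T)$ (Theorem 3).

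**Applications.** In the setting of Theorem 2, the tuned constant $L_2$ parameter loses a logarithm, and one decay step reduces the loss to $\log\log T$. In our example at width two, a well-timed staircase of AutoL2 type is within a factor 1.34 of optimal.

**Learning rate schedules.** A learning rate schedule only reparameterizes time in (1). The bounds hold with $T$ equal to the integrated learning rate.

**Theoretical contribution.** The mechanism is as follows. In a nonlinear model, regularization can displace the solution *along* the set of interpolants, as well as away from it. The loss cannot repair this displacement. Only regularization can, at a rate proportional to $\lambda$. To leading order, a tangential mode obeys
$$\dot z=-\mu\lambda z+g\lambda^2\ \ge\ -\frac{\mu^2}{4g}\,z^2\qquad(\mu,g>0).$$
A positive $z$ then decays no faster than $4g/(\mu^2t)$ asymptotically. The work lies in making this picture uniform over schedules. In the example it must also be made valid for large $\lambda$ and far from the solution.

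**Related works.** The closest results concern constant $\lambda$. Lyu et al. (2024) prove a delayed transition to norm minimization, Boursier et al. (2025) identify the slow flow, and Kim (2026a,b) computes late-time relaxation rates. These results do not constrain schedules.

Jacobs et al. (2025) analyze time-dependent regularization for commuting parameterizations and recommend switching it off. For homogeneous models of that kind our drift vanishes. The role of commutators in implicit bias goes back to Gunasekar et al. (2017). Vanishing regularization is also well studied for convex and monotone problems; see Boţ and Nguyen (2024). Ferbach et al. (2026) find empirically that a schedule $\omega/t$ improves on constant weight decay in language models. We know of no earlier lower bound of our kind that holds over all $L_2$ schedules.

We borrow several ideas:

- One-sided quadratic drifts are a classical obstruction to small-time controllability (Sussmann, 1983; Beauchard and Marbach, 2018). Here we quantify such a drift over long times.
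- The limit point of the unregularized flow is used as a coordinate by Katzenberger (1991) and Li et al. (2022).
- The exponential decay of the imbalance between layers appears in Kunin et al. (2021).
- The scalar equation above has the same form as the error recursion of stochastic approximation. Optimizing it by Cauchy–Schwarz is familiar from work on learning rates (e.g. Wen et al., 2026).

## 2 An example

Consider the network $f_\theta(x)=\sum_{j=1}^na_j(w_j\cdot x)_+$ on $\mathbb R^2$, with $n\ge2$ and training set
$$x_1=(1,0),\qquad x_2=(-1,2),\qquad y_1=y_2=1 .$$
As shown in the supplementary material (SM), every minimum-norm interpolant computes the function
$$f_*(x)=(\hat w_1\cdot x)_++\tfrac25(\hat w_2\cdot x)_+,\qquad \hat w_1=(\tfrac35,\tfrac45),\quad \hat w_2=(1,0).$$
We take $f_*$ to be the ground truth. The test error is $\mathcal E(\theta)=\big(\mathbb E\,(f_\theta(x)-f_*(x))^2\big)^{1/2}$ with $x\sim\mathcal N(0,I_2)$.

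Split the neurons into two nonempty groups $\mathcal I$ and $\mathcal J$, write $w_j=(u_j,v_j)$, and define the scale-invariant quantities
$$Q=\frac{\sum_{j\in\mathcal J}(a_j+u_j)^2}{4\sum_{j\in\mathcal I}u_j(a_j+v_j)},\qquad \Delta=\frac{10}{27}-Q .$$
At a minimum-norm interpolant whose two groups represent the two terms of $f_*$, we have $\Delta=0$.

**Theorem 1.** *For every $n\ge2$ there is a nonempty open set $\Omega$ of parameters, containing points of arbitrarily small norm, with the following properties.*

*(a) For every $\theta(0)\in\Omega$, every schedule and every $T\ge0$,*
$$\Delta(T)\ge\Big(\frac1{\Delta(0)}+\frac{9T}{160}\Big)^{-1}>0,\qquad \mathcal E(\theta(T))\ge c\,\Delta(T),$$
*where $c>0$ is an absolute constant.*

*(b) Let $n=2$. For every $\theta(0)\in\Omega$ there are schedules with $T\Delta(T)\to160/9$ and $\mathcal E(\theta(T))=O(1/T)$. They are first constant, then of the form $16/(t+t_0)$, and finally zero.*

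*(c) Append any fixed number of trainable ReLU layers of width one. Then there is an open set of initializations from which every schedule gives $\mathcal E(\theta(T))\ge c'/(1+T)$. Here $c'>0$ depends only on the depth and the initialization.*

The set $\Omega$ is given by explicit inequalities in the SM. Since it is open, it has positive probability under any nondegenerate Gaussian initialization.

## 3 Applications

We describe two consequences for the example at width two. The assumptions of Section 4 hold there, and the drift lies along the slowest mode, whose rate is $\mu=1/8$. We use the initializations and schedules of Theorem 2(a).

**Optimal constant $L_2$.** Lewkowycz and Gur-Ari predict that the best constant parameter is proportional to $1/T$. For our error measure, Theorem 3 shows that the best constant gives error $\Theta(\log T/T)$. This order is attained by $\lambda=8\log T/T$.

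**AutoL2.** AutoL2 holds each value of $\lambda$ for at least a refractory period proportional to $1/\lambda$. Consider the idealized version that holds each value for a time $D/\lambda$, divides it by 10, and switches regularization off shortly before the end.

Apply Lemma 6 with $\ell(s)=\frac{10D}{9}10^{\lfloor s/D\rfloor}$ and $\mu D>\log10$. The asymptotic parameter error is the optimal one multiplied by
$$\frac{10\,\mu D\,(1-e^{-\mu D})}{36\,(1-10e^{-\mu D})}.$$
At $\mu D=4$ this factor is less than 1.34. The same factor applies to $\Delta$, for which Theorem 1 gives a comparison with all schedules.

## 4 Theoretical results

We now turn to general models. Let $F:\mathbb R^p\to\mathbb R^N$, with $p>N$, be $C^\infty$ near an interpolant $\theta_*$. Write $J=DF(\theta_*)$, let $\Theta=JJ^T$ be the tangent kernel, and let $P$ be the orthogonal projection onto $\ker J$.

We call $\theta_*$ *nondegenerate* if it satisfies the standard sufficient conditions for a local minimum of the norm among interpolants:

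- $\Theta$ is invertible, and $\theta_*=J^T\nu$ for some $\nu\in\mathbb R^N$.
- With $H=I-\sum_i\nu_i\nabla^2F_i(\theta_*)$, the operator $A=PH|_{\ker J}$ is positive definite.

The *drift vector* is
$$g=PHJ^T\Theta^{-1}\nu .$$
It vanishes for linear models.

For homogeneous models the drift is a Lie bracket. Put $\xi=\Theta^{-1}\nu$, $F_\xi=\xi\cdot F$ and $F_\nu=\nu\cdot F$. If $F$ is $k$-homogeneous, Euler's identity gives $\nabla^2F_\xi\nabla F_\nu=\nabla^2F_\xi\,\theta_*=(k-1)\nabla F_\xi$ at $\theta_*$. This vector is annihilated by $P$, so
$$g=P\big(\nabla^2F_\xi\nabla F_\nu-\nabla^2F_\nu\nabla F_\xi\big)=P\,[\nabla F_\nu,\nabla F_\xi](\theta_*).$$
In particular, a homogeneous network needs at least two samples to have a drift.

Let $\mu$ range over the distinct eigenvalues of $A$, and let $\mu_0$ be the smallest. Write $P_\mu$ for the eigenprojections and $g_\mu=P_\mu g$. When $g_\mu\ne0$, put $\hat g_\mu=g_\mu/\|g_\mu\|$. Define
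$$C_*=\max_{b_\mu\ge0,\ \sum b_\mu^2\le1}\Big(\int_0^\infty\sqrt{h_b(s)}\,ds\Big)^2,\qquad h_b(s)=\sum_\mu b_\mu\|g_\mu\|e^{-\mu s}.$$
If $Ag=\mu g$, this is $4\|g\|/\mu^2$.

Let $\mathcal S_\rho$ be the set of non-increasing schedules with values in $[0,\rho]$. Let $B_\rho$ be the open ball of radius $\rho$ about $\theta_*$, and set
$$U_\rho=\{\theta\in B_\rho:\ \hat g_\mu\cdot(\theta-\theta_*)>\rho^{3/2}\ \text{ whenever } g_\mu\neq0\}.$$

**Theorem 2.** *Suppose that $\theta_*$ is nondegenerate and $g\ne0$. Fix any sufficiently small $\rho>0$.*

*(a) For every $\theta(0)\in U_\rho$,*
$$\lim_{T\to\infty}\ T\inf_{\lambda\in\mathcal S_\rho}\|\theta(T)-\theta_*\|=C_* .$$
*The upper bound holds throughout $B_\rho$, with schedules that do not depend on $\theta(0)$.*

*(b) For every $T\ge1/\rho$ and every $\lambda\in\mathcal S_\rho$, the initializations with $\|\theta(T)-\theta_*\|\le\rho/T$ occupy at most a fraction $\sqrt\rho$ of the volume of $B_\rho$.*

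The sign condition in $U_\rho$ prevents the initial error from cancelling the drift. Part (b) says that no single schedule achieves such a cancellation for many initializations.

Write $\log^{(m)}$ for the $m$-fold iterated logarithm.

**Theorem 3.** *Under the assumptions of Theorem 2, fix $m\ge1$ and $\theta(0)\in U_\rho$. The infimum of $\|\theta(T)-\theta_*\|$ over schedules in $\mathcal S_\rho$ with at most $m$ distinct positive values is $\Theta(\log^{(m)}T/T)$ as $T\to\infty$. For $m=1$ this order is attained by the constant $\lambda=\log T/(\mu_0T)$.*

The case $m=1$ includes switching regularization off. That step gives an exponential gain in linear models, and at most a constant factor here.

**Non-monotone schedules.** Theorem 1 needs no monotonicity, but Theorem 2 does. SM B gives a smooth model with $g\ne0$ in which one late pulse of regularization leads to exponential convergence.

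## 5 Discussion

In the settings above, reaching error $\epsilon$ takes a time of order $1/\epsilon$ under the best schedule. In the setting of Theorem 2, the best constant parameter takes a time of order $\epsilon^{-1}\log(1/\epsilon)$. The speedup proposed by Lewkowycz and Gur-Ari is therefore real there, and it is limited to a logarithm. The obstruction comes from the change of the tangent features during training, so a linearized model cannot show it.

Our results concern gradient flow with MSE loss. They measure the distance to the minimum-norm solution, which corresponds to test error when that solution is the ground truth. We have not treated SGD noise, cross-entropy loss, or typical initializations of wide networks. It also remains open to characterize the networks in which non-monotone schedules help.

---

# Supplementary material

## A Details of theoretical results

Throughout, $\Lambda(t)=\int_0^t\lambda$ is the regularization already applied, and $s(t)=\Lambda(T)-\Lambda(t)$ is the amount remaining. Differential inequalities hold almost everywhere.

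### A.1 The lower bound for the ReLU network

**The minimum-norm function.** Let $\nu=(1,\frac25)$. For every $w$,
$$\sum_i\nu_i(w\cdot x_i)_+=\max\{0,\ w\cdot\hat w_1,\ w\cdot\hat w_2,\ w\cdot(-\tfrac25,\tfrac45)\}\le\|w\| .$$
Hence every interpolant satisfies $\frac12\|\theta\|^2\ge\sum_j|a_j|\|w_j\|\ge\nu\cdot y=\frac75$. Equality holds exactly when each nonzero neuron has $a_j>0$ and $w_j\in\{a_j\hat w_1,a_j\hat w_2\}$. The two interpolation conditions then force $f_\theta=f_*$.

**The set $\Omega$.** Put $e_i=1-F_i$ and $d=e_1-e_2=F_2-F_1$. For $j\in\mathcal I$, define
$$\omega_j=u_j(a_j+v_j),\qquad \tau_j=\frac{u_j}{a_j+v_j},\qquad \iota_j=a_j^2-\|w_j\|^2 .$$
Let $M=\sum_{\mathcal I}\omega_j$, and let $\langle\cdot\rangle$ denote the average over $\mathcal I$ with weights $\omega_j/M$. The set $\Omega$ is defined by five conditions.

1. All $a_j>0$. On $\mathcal I$ we have $0<u_j<2v_j$, and on $\mathcal J$ we have $v_j<0<u_j$.
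2. $0<a_ia_j-w_i\cdot w_j<u_iu_j/100$ for all $i,j\in\mathcal I$, including $i=j$.
3. $\sum_{\mathcal J}(a_j-u_j)^2<2\sum_{\mathcal I}\iota_j\tau_j$.
4. $e_1>|e_2|$.
5. $\Delta>0$.

To see that $\Omega$ is nonempty, first take $n=2$, $\mathcal I=\{1\}$ and $\mathcal J=\{2\}$. For small $\epsilon>0$, consider the point
$$w_j=a_j\hat w_j,\qquad a_1=\sqrt{1-\tfrac25\epsilon},\qquad a_2=\sqrt{\tfrac25-\tfrac{19}{25}\epsilon}. \tag{S1}$$
It has $e=\epsilon\nu$ and $Q=\frac{25}{27}a_2^2/a_1^2<\frac{10}{27}$. Increasing $a_1$ slightly and making $v_2$ slightly negative gives a point of $\Omega$. For larger $n$, split each neuron into equal rescaled copies. All five conditions are preserved when $\theta$ is multiplied by a number in $(0,1)$.

On $\Omega$, the neurons of $\mathcal I$ are active on both samples, and those of $\mathcal J$ only on $x_1$. The flow is
$$\begin{aligned}
\mathcal I:&\quad \dot u_j=d\,a_j-\lambda u_j,&&\dot v_j=2e_2a_j-\lambda v_j,&&\dot a_j=d\,u_j+2e_2v_j-\lambda a_j,\\
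\mathcal J:&\quad \dot u_j=e_1a_j-\lambda u_j,&&\dot v_j=-\lambda v_j,&&\dot a_j=e_1u_j-\lambda a_j .
\end{aligned} \tag{S2}$$

**Lemma 1.** *While the trajectory is in $\Omega$, we have $\dot\Delta\ge-\frac9{160}\Delta^2$.*

*Proof.* On $\mathcal I$ we have $a_j+v_j=u_j/\tau_j$ and $a_j-v_j=u_j(\tau_j+\iota_j/\omega_j)$, with $u_j^2=\omega_j\tau_j$ and $\iota_j>0$. Therefore
$$\frac{a_j}{u_j}\ge\frac{1+\tau_j^2}{2\tau_j},\qquad a_ju_j=\frac{\omega_j(1+\tau_j^2)+\iota_j\tau_j}2,\qquad 2a_jv_j\le\frac{\omega_j(1-\tau_j^4)}{2\tau_j}.$$
By condition 3,
$$\sum_{\mathcal J}a_ju_j=QM-\tfrac14\sum_{\mathcal J}(a_j-u_j)^2\ge QM-\tfrac12\sum_{\mathcal I}\iota_j\tau_j .$$
Define
$$\beta(\tau)=2-\frac1{2\tau}-\frac{3\tau}2,\qquad \gamma(\tau)=\frac1{2\tau}-1-\tau^2-\frac{\tau^3}2 .$$
Since $F_1=\sum_ja_ju_j$ and $F_2=\sum_{\mathcal I}a_j(2v_j-u_j)$, these bounds and condition 4 give
$$1>F_1\ge M\Big(\frac{1+\langle\tau^2\rangle}2+Q\Big),\qquad 0<d\le M(\langle\gamma\rangle-Q). \tag{S3}$$

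By (S2), the numerator of $Q$ has logarithmic derivative $2e_1-2\lambda$. That of $\omega_j$ is $d\,(a_j/u_j+\tau_j)+2e_2-2\lambda$. The schedule cancels, and
$$\dot Q=Q\,d\,\langle2-a/u-\tau\rangle\le Q\,d\,\langle\beta\rangle .$$
If $\langle\beta\rangle\le0$ we are done, so assume that $\langle\beta\rangle>0$.

We have $3\tau-1-\beta(\tau)=(3\tau-1)^2/(2\tau)\ge0$. Thus $\langle\tau\rangle>\frac13$ and $\langle\tau^2\rangle>\frac19$. Now (S3) and $Q<\frac{10}{27}$ give
$$QM\le\frac{Q}{5/9+Q}\le\frac25 .$$
The function
$$\gamma(\tau)+\frac{16}9\beta(\tau)=\frac{23}9-\frac7{18\tau}-\frac{8\tau}3-\tau^2-\frac{\tau^3}2$$
is concave for $\tau>0$. At $\tau=\frac13$ it has derivative zero and value $\frac{10}{27}$. Hence $\langle\gamma\rangle-Q\le\Delta-\frac{16}9\langle\beta\rangle$. Combining these estimates,
$$\dot Q\le\frac25\langle\beta\rangle\Big(\Delta-\frac{16}9\langle\beta\rangle\Big)\le\frac25\cdot\frac9{64}\Delta^2=\frac9{160}\Delta^2 .\qquad\square$$

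**Lemma 2.** *Under every schedule, a trajectory that starts in $\Omega$ stays in $\Omega$. On $\Omega$, the polar angle of each $w_j$ with $j\in\mathcal I$ lies in $(36^\circ,90^\circ)$.*

*Proof.* There is no blow-up, because $\frac{d}{dt}\frac12\|\theta\|^2\le2e\cdot F\le1$. Suppose that the trajectory is in $\Omega$ on $[0,t_1)$, with $t_1<\infty$. We check that every inequality is still strict at $t_1$.

*Conditions 1 and 2.* By (S2), every $e^{\Lambda}u_j$ is increasing. On $\mathcal J$, $e^\Lambda a_j$ is increasing and $e^\Lambda v_j$ is constant. On $\mathcal I$, $e^{2\Lambda}(a_ia_j-w_i\cdot w_j)$ is constant. This preserves condition 2 and all of condition 1, except possibly $u_j<2v_j$ on $\mathcal I$.

Let $\psi_j$ be the angle of $w_j$. For $i,j\in\mathcal I$, condition 2 gives $1-\cos(\psi_i-\psi_j)<1/100$, so $|\psi_i-\psi_j|<9^\circ$. Also
$$0\le d=2\sum_{\mathcal I}a_j(v_j-u_j)-\sum_{\mathcal J}a_ju_j,$$
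so some $\psi_i$ with $i\in\mathcal I$ exceeds $45^\circ$. All of these angles therefore exceed $36^\circ$, which implies $u_j<2v_j$.

*Condition 3.* The left side decays at rate $2e_1+2\lambda$. The logarithmic derivative of $\iota_j\tau_j$ is
$$-2e_1-2\lambda+d\,(2+a_j/u_j-\tau_j).$$
The last term is positive because $\tau_j<1$.

*Condition 4.* Let $K$ be the current tangent kernel, so that $\dot e=-Ke+2\lambda F$. Using $M\le2\sum_{\mathcal I}a_j^2$, we get
$$K_{22}-K_{11}=\sum_{\mathcal I}\big((2v_j-u_j)^2+4a_j^2-u_j^2\big)-\sum_{\mathcal J}(a_j^2+u_j^2)\ge(3-8Q)\sum_{\mathcal I}a_j^2>0 .$$
Put $\sigma=e_1+e_2$, so that condition 4 reads $d,\sigma>0$. Since $K$ is bounded on $[0,t_1]$,
$$\dot d\ge\tfrac12(K_{22}-K_{11})\sigma-(C+2\lambda)d,\qquad \dot\sigma\ge\tfrac12(K_{22}-K_{11})d-C\sigma .$$
Neither quantity can reach zero at $t_1$.

*Condition 5* is preserved by Lemma 1. $\square$

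**Lemma 3.** *On $\Omega$ we have $\mathcal E\ge c\Delta$, for an absolute constant $c>0$.*

*Proof.* Let $\alpha=\sum_{\mathcal I}a_jw_j$ and $\alpha'=\sum_{\mathcal J}a_jw_j$. By Lemma 2, $f_\theta-f_*$ equals $(\alpha-\hat w_1)\cdot x$ on the sector of angles $(90^\circ,126^\circ)$. It equals $(\alpha'-\frac25\hat w_2)\cdot x$ on the sector $(-90^\circ,-54^\circ)$. Thus
$$\mathcal E\ge c_1\big(\|\alpha-\hat w_1\|+\|\alpha'-\tfrac25\hat w_2\|\big).$$

The function $\varphi(\alpha)=\alpha_1+(\alpha_1^{-2}+\alpha_2^{-2})^{-1/2}$ is concave and homogeneous of degree one on the positive quadrant, so it is superadditive. On $\mathcal I$ we have $a_j>\|w_j\|$, which gives $\omega_j\le\varphi(a_jw_j)$. Hence $M\le\varphi(\alpha)$. Also $\alpha'_1\le QM$. Therefore
$$\Delta\le\frac{10}{27}-\frac{\alpha_1'}{\varphi(\alpha)} .$$
The right side is smooth near $(\hat w_1,\frac25\hat w_2)$ and vanishes at that point. This proves the claim in a neighborhood of the point. Outside the neighborhood, use $\Delta\le\frac{10}{27}$. $\square$

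*Proof (Theorem 1(a) and (c)).* By Lemmas 1 and 2, $\frac d{dt}(1/\Delta)\le\frac9{160}$ at all times. Together with Lemma 3, this proves (a).

For (c), let $c_1,\dots,c_{k-2}$ be the extra weights and $\pi$ their product. Define $e$ using the outputs of the deep network, and add the conditions $c_l>\|a\|$ to those defining $\Omega$. Shrinking the first two layers shows that the resulting open set is nonempty. The new conditions persist because $e^{2\Lambda}(c_l^2-\|a\|^2)$ is constant.

The network function is now multiplied by $\pi$, as are the residuals in (S2) and $M$ in (S3). The residual equation is $\dot e=-K'e+k\lambda F$, where $K'=\pi^2K+FF^T\sum_lc_l^{-2}$. Since $F_2>F_1>0$, we still have $K'_{22}>K'_{11}$. The three lemmas therefore go through, with $\dot\Delta\ge-\frac9{160}\pi\Delta^2$.

It remains to bound $\pi$ independently of the schedule. We have $\sum_{\mathcal J}a_j^2\le4QM\le3\sum_{\mathcal I}a_j^2$. Condition 2 and the angle bound then give
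$$2>F_2\ge c\,\pi\|a\|^2\ge c\|a\|^k .$$
So $\|a\|$ is bounded. Since $c_l^2-\|a\|^2$ is non-increasing, $\pi$ is bounded as well. $\square$

### A.2 General models

Write $\delta=\theta-\theta_*$, $r=F(\theta)-y$, and $\zeta=r+\lambda\nu$. The vector $\zeta$ measures how far the residual lags behind the schedule. Constants $c,C$ depend only on the model, the labels and $\theta_*$, unless stated otherwise.

**Lemma 4.** *There is a smooth map $z(\theta)=P\delta+O(\|\delta\|^2)$ into $\ker J$ that is conserved when $\lambda=0$. If $\rho$ is small, $\theta(0)\in B_\rho$ and $0\le\lambda\le\rho$, then $\|\delta\|\le C\rho$ at all times, and*
$$\dot z=\lambda(-Az+\lambda g+R),\qquad \|R\|\le C(\|\zeta\|+\|z\|^2+\lambda^2), \tag{S4}$$
$$\dot r=-\Theta(\theta)\zeta+O(\lambda\|\delta\|),\qquad \tfrac d{dt}\|r\|\le-c\|r\|+C\lambda . \tag{S5}$$
*Here $\Theta(\theta)=J(\theta)J(\theta)^T$ and $J(\theta)=DF(\theta)$. Moreover,*
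$$\delta=z+J^T\Theta^{-1}r+O(\|\delta\|^2). \tag{S6}$$

*Proof.* Use the local coordinates $(x,r)$, where $x=P\delta$. The unregularized flow is $\dot x=G(x,r)r$ and $\dot r=-\Theta(x,r)r$, with $G$ smooth and $G(0,0)=0$. Fix $\kappa>0$ below the spectrum of $\Theta$, and put $r=e^{-\kappa t}\tilde r$. The flow solves
$$x(t)=x_0+\int_0^te^{-\kappa t'}G(x,r)\tilde r\,dt',$$
$$\tilde r(t)=e^{(\kappa-\Theta)t}r_0+\int_0^te^{(\kappa-\Theta)(t-t')}\big(\Theta-\Theta(x,r)\big)\tilde r\,dt' .$$
The right sides are smooth maps of $(x,\tilde r)$ near zero in the space of bounded continuous functions on $[0,\infty)$. Their derivative in $(x,\tilde r)$ vanishes at zero. By the implicit function theorem, the solution depends smoothly on $(x_0,r_0)$.

Define $z=x(\infty)$. This map is smooth, is constant along the unregularized flow, and equals $x_0$ up to second order. Equation (S6) follows.

Conservation means that $Dz(\theta)J(\theta)^Tr=0$. Hence $Dz(\theta)J(\theta)^T\nu$ vanishes wherever $r$ is a nonzero multiple of $\nu$. By continuity it vanishes wherever $r\in\mathbb R\nu$. It is therefore $O(\|\zeta\|)$. We also have
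$$\theta-J(\theta)^T\nu=H\delta+O(\|\delta\|^2).$$
Consequently
$$\dot z=-\lambda\,Dz(\theta)\,\theta=-\lambda\big(PH\delta+O(\|\zeta\|+\|\delta\|^2)\big).$$
Substituting (S6) with $r=\zeta-\lambda\nu$ gives (S4). Both parts of (S5) follow from $\dot r=-\Theta(\theta)r-\lambda J(\theta)\theta$.

While $\theta$ stays in a fixed small neighborhood of $\theta_*$, (S5) gives $\|r\|\le C\rho$. Then (S4) gives $\frac d{dt}\|z\|\le\lambda(-\mu_0\|z\|/2+C\rho)$. Thus $\|\delta\|\le C\rho$, and for small $\rho$ the trajectory never leaves the neighborhood. $\square$

Fix $q\in(\frac32,2)$ that is not a ratio of two eigenvalues of $A$. The next estimate is uniform in the schedule and in $T$.

**Lemma 5.** *Let $\rho$ be small, $\theta(0)\in B_\rho$ and $\lambda\in\mathcal S_\rho$. For an eigenvalue $\mu$ of $A$, put $W=e^{\mu\Lambda}$. Then*
$$\Big\|W(T)P_\mu z(T)-P_\mu\delta(0)-g_\mu\int_0^TW\lambda^2dt\Big\|\le C\Big(\rho^q+W(T)\|z(T)\|^q+\int_0^TW\lambda^{1+q}dt\Big).$$

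*Proof.* We may assume that $\lambda$ is smooth, since smooth schedules are dense in $\mathcal S_\rho$ in $L^1[0,T]$ and both sides are continuous under this approximation. Set
$$X=\int_0^TW\lambda\|z\|^qdt,\qquad Y=\int_0^TW\lambda\|\zeta\|dt,\qquad Z=\int_0^TW\lambda^{1+q}dt .$$
By (S4), the left side is at most $C(\rho^2+X+Y+Z)$.

We first bound $Y$. For small $\rho$, (S5) gives
$$\tfrac d{dt}\|\zeta\|\le-c\|\zeta\|+C|\dot\lambda|+C(\|z\|^2+\lambda^2).$$
Since $\dot\lambda\le0$ and $\mu\lambda\le c/2$,
$$\tfrac d{dt}(W\lambda\|\zeta\|)\le W\lambda\big(-\tfrac c2\|\zeta\|+C|\dot\lambda|+C\|z\|^2+C\lambda^2\big).$$
Monotonicity and integration by parts give
$$\int_0^TW\lambda|\dot\lambda|\,dt=-\frac12\int_0^TW\,\frac{d(\lambda^2)}{dt}\,dt\le\frac{\rho^2}2+\frac\mu2\int_0^TW\lambda^3dt .$$
Therefore
$$Y\le C(\rho^2+X+Z). \tag{S7}$$

To bound $X$, split $z=z_++z_-$ according to whether the eigenvalue of $A$ is above or below $\mu/q$. By the choice of $q$, no eigenvalue equals $\mu/q$. Let $V=\|z_+\|^q-\|z_-\|^q$, which is a $C^1$ function.

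Under the linear part of (S4), $W\|z_+\|^q$ decreases and $W\|z_-\|^q$ increases, each at a relative rate of at least $c\lambda$. Hence
$$\begin{aligned}\tfrac d{dt}(WV)&\le W\lambda\big(-c\|z\|^q+C\|z\|^{q-1}(\lambda+\|\zeta\|+\|z\|^2)\big)\\&\le W\lambda\big(-\tfrac c2\|z\|^q+C\lambda^q+C\|\zeta\|^q\big).\end{aligned}$$
The second step uses Young's inequality and $\|z\|\le C\rho$. Integrating, and using $\|\zeta\|\le C\rho$, we obtain
$$X\le C\big(\rho^q+W(T)\|z(T)\|^q+Z+\rho^{q-1}Y\big). \tag{S8}$$
Substitute (S7) into (S8). For small $\rho$, the resulting term $C\rho^{q-1}X$ can be absorbed on the left. This bounds $X$, and then $Y$, as required. $\square$

We record two consequences. Divide by $W(T)$, sum over $\mu$, and absorb $\|z\|^q\le C\rho^{q-1}\|z\|$. This gives
$$\|z(T)\|\le C\Big(e^{-\mu_0\Lambda(T)}+\int_0^Te^{-\mu_0s}\lambda^2dt\Big). \tag{S9}$$
If $\theta(0)\in U_\rho$ and $g_\mu\ne0$, then $q>\frac32$ gives, for small $\rho$,
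$$\hat g_\mu\cdot z(T)+C\|z(T)\|^q\ge\tfrac12\rho^{3/2}e^{-\mu\Lambda(T)}+\|g_\mu\|\int_0^Te^{-\mu s}\lambda^2(1-C\lambda^{q-1})\,dt . \tag{S10}$$
We take $\rho$ small enough that $1-C\lambda^{q-1}\ge\frac12$.

**Lemma 6.** *Let $\ell>0$ be non-decreasing on $[0,\infty)$. Suppose that $\int_0^\infty ds/\ell(s)=1$ and $\ell(s)=O(e^{\kappa s})$ for some $0<\kappa<\mu_0$. Fix $\kappa'\in(\kappa,\mu_0)$. Use the schedule with total $\Lambda(T)=\log T/\kappa'$ that equals $\ell(s)/(T-\sqrt T)$ while the remaining amount $s$ is positive, and is zero afterwards. Then, uniformly over $\theta(0)\in B_\rho$,*
$$T\delta(T)\to\int_0^\infty\ell(s)e^{-sA}g\,ds .$$

*Proof.* The schedule is non-increasing, and it vanishes after time $T-\sqrt T$. Its maximum is $O(T^{\kappa/\kappa'-1})=o(1)$, so it lies in $\mathcal S_\rho$ for large $T$. We have $e^{-\mu_0\Lambda(T)}=o(1/T)$, and for every $\mu$,
$$T\int_0^Te^{-\mu s}\lambda^2dt\to\int_0^\infty\ell(s)e^{-\mu s}ds .$$
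By (S9), $z(T)=O(1/T)$. After division by $W(T)$, the initial term and all error terms in Lemma 5 are $o(1/T)$. Finally $r(T)=O(e^{-c\sqrt T})$ by (S5), and (S6) gives the claim. $\square$

*Proof (Theorem 2).*

*Upper bound in (a).* For $\epsilon>0$, maximize
$$\Psi(b)=\int_0^\infty\big(h_b(s)+\epsilon e^{-\mu_0s}\big)^{1/2}ds$$
over $b\ge0$ with $\|b\|\le1$. At a maximizer $b$, set $\ell=\Psi(b)\,(h_b+\epsilon e^{-\mu_0s})^{-1/2}$. This profile satisfies the assumptions of Lemma 6 with $\kappa=\mu_0/2$.

The limit in that lemma has orthogonal components of lengths
$$b'_\mu=\|g_\mu\|\int_0^\infty\ell\, e^{-\mu s}ds=2\Psi(b)\,\partial_{b_\mu}\Psi(b).$$
Apply first-order optimality in the direction of the feasible point $b'/\|b'\|$. This gives
$$\|b'\|\le b'\cdot b=\int_0^\infty\ell\,h_b\,ds\le\Psi(b)^2\le\big(\sqrt{C_*}+2\sqrt\epsilon/\mu_0\big)^2 .$$
Now let $\epsilon\to0$.

*Lower bound in (a).* It suffices to consider a sequence of times $T\to\infty$ and schedules with $\delta(T)=O(1/T)$. Fix $\mu$ with $g_\mu\neq0$. By (S10), $\Lambda(T)\to\infty$ and $\int_0^Te^{-\mu s}\lambda^2dt=O(1/T)$.

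Fix $S>0$. For large $T$, monotonicity shows that whenever $s(t)\le S$,
$$\lambda(t)\le\int_{\{S<s<S+1\}}\lambda^2\,dt'=O(1/T).$$
Let $b$ attain $C_*$. Multiply (S10) by $b_\mu$, sum over the modes with $g_\mu\ne0$, and keep only the times with $s\le S$. By Cauchy–Schwarz,
$$(1+o(1))\|z(T)\|\ge\int_{\{s\le S\}}h_b(s)\lambda^2dt\ge\frac1T\Big(\int_{\{s\le S\}}\sqrt{h_b(s)}\,\lambda\,dt\Big)^2=\frac1T\Big(\int_0^S\sqrt{h_b(s)}\,ds\Big)^2 .$$
Since $\|z(T)\|\le(1+o(1))\|\delta(T)\|$, letting $T\to\infty$ and then $S\to\infty$ proves (a).

*Part (b).* Fix $\mu$ with $g_\mu\ne0$, and let $\Gamma=\int_0^TW\lambda^2dt$. This number does not depend on the initialization. By Cauchy–Schwarz,
$$\sqrt{W(T)}=1+\frac\mu2\int_0^T\sqrt W\lambda\,dt\le1+\frac\mu2\sqrt{T\Gamma}.$$
If $\|\delta(T)\|\le\rho/T$ and $T\ge1/\rho$, it follows that $W(T)\|z(T)\|\le C(\rho^2+\rho\Gamma)$. Lemma 5 then gives
$$\big|\hat g_\mu\cdot\delta(0)+\|g_\mu\|\Gamma\big|\le C(\rho^q+\rho^{q-1}\Gamma).$$
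For small $\rho$ this forces $\Gamma\le C\rho$. Thus $\theta(0)$ lies in a slab of width $C\rho^q$ that is determined by the schedule. The slab occupies a fraction at most $C\rho^{q-1}\le\sqrt\rho$ of $B_\rho$. $\square$

*Proof (Theorem 3).* Constants may now also depend on $\rho$ and $m$.

For the upper bound, divide $[0,T]$ into $m$ equal intervals. On the $i$-th interval use
$$\lambda_i=\frac{m\log^{(i)}T}{\mu_0T}.$$
Then $e^{-\mu_0\Lambda(T)}\le1/T$. For $i<m$, interval $i+1$ damps the contribution of interval $i$ to (S9) by a factor $1/\log^{(i)}T$. That contribution is therefore $O(1/T)$. The last interval contributes $O(\lambda_m)$. Also $r(T)=O(\lambda_m)$ by (S5), so $\delta(T)=O(\lambda_m)$.

For the lower bound, let $\epsilon=\|\delta(T)\|$ and fix $\mu$ with $g_\mu\ne0$. By (S10),
$$e^{-\mu\Lambda(T)}+\int_0^Te^{-\mu s}\lambda^2dt\le C\epsilon .$$
By monotonicity, the integral is at least $\lambda(t)(e^{-\mu s(t)}-e^{-\mu\Lambda(T)})/\mu$ for every $t$. Hence
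$$\lambda(t)\le C\epsilon\,e^{\mu s(t)} .$$

Let $0=s_0\le s_1\le\dots\le s_m=\Lambda(T)$ be the values of $s$ at the ends of the positive levels, counted backward in time. Each level lasts at most $T$. With $x=\max(1,C\epsilon T)$, we therefore have
$$s_j\le x\,e^{\mu s_{j-1}}\quad(1\le j\le m),\qquad T\le x\,e^{\mu s_m}.$$
Induction gives $s_j\le\exp^{(j-1)}(Cx)$, and so $T\le\exp^{(m)}(Cx)$. For large $T$ this implies $\epsilon T\ge c\log^{(m)}T$. $\square$

### A.3 Sharpness for the ReLU network

*Proof (Theorem 1(b)).* Let $n=2$, and let $\theta_*$ be the point (S1) with $\epsilon=0$. The map $F$ is smooth near $\theta_*$.

*Reaching $B_\rho$.* Train with a small constant $\lambda>0$. The trajectory is bounded and stays in $\Omega$, where the objective is a polynomial. By Łojasiewicz's theorem, a bounded trajectory of an analytic gradient flow converges to a critical point.

At the limit, (S2) gives $a_1=\|w_1\|$ and $w_2=(a_2,0)$. The quantity $a_2+u_2$ is positive, bounded, and has logarithmic derivative $e_1-\lambda$. So the limit has $e_1\le\lambda$, with equality if $a_2>0$.

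Condition 4 gives $|e_2|\le\lambda$, and hence $a_1^2\ge(1-\lambda)/\sqrt5$. Let $\psi\in[36^\circ,90^\circ]$ be the angle of $w_1$. Stationarity gives $(d,2e_2)=\lambda(\cos\psi,\sin\psi)$, so
$$e_1=\lambda(\cos\psi+\tfrac12\sin\psi).$$
It follows that $\psi$ is at least the angle of $\hat w_1$, with equality if $a_2>0$. But then
$$a_2^2=2a_1^2(\sin\psi-\cos\psi)-d\ge\tfrac25a_1^2-\lambda>0 .$$
The limit is therefore (S1) with $\epsilon=\lambda$. For small $\lambda$, the trajectory enters $B_\rho$ in finite time.

*Computing $A$ and $g$.* For neuron $j$, use the following orthonormal basis in the coordinates $(a_j,w_j)$:
$$\mathsf r_j=\frac{(1,\hat w_j)}{\sqrt2},\qquad \mathsf n_j=\frac{(1,-\hat w_j)}{\sqrt2},\qquad \mathsf t_j=(0,\hat w_j^\perp).$$
Here $\perp$ denotes counterclockwise rotation by $90^\circ$.

Near $\theta_*$ we have $\nu\cdot F=\sum_ja_j\,\hat w_j\cdot w_j$, with $\nu=(1,\frac25)$. Hence $\theta_*=J^T\nu$, and $H$ has eigenvalues $0,2,1$ on $\mathsf r_j,\mathsf n_j,\mathsf t_j$ respectively. Also
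$$\nabla F_1=\tfrac{3\sqrt2}5\mathsf r_1-\tfrac45\mathsf t_1+\tfrac2{\sqrt5}\mathsf r_2,\qquad \nabla F_2=\sqrt2\,\mathsf r_1+2\mathsf t_1,\qquad \Theta=\begin{pmatrix}54/25&-2/5\\-2/5&6\end{pmatrix}.$$
The kernel of $J$ is spanned by $\mathsf n_1,\mathsf n_2,\mathsf t_2$ and
$$\mathsf v=\sqrt2\,\mathsf r_1-\mathsf t_1-\sqrt5\,\mathsf r_2,\qquad \|\mathsf v\|^2=8 .$$
These are eigenvectors of $A$, with eigenvalues $2,2,1,\frac18$. Thus $\theta_*$ is nondegenerate.

We have $\Theta^{-1}\nu=(\frac{77}{160},\frac{79}{800})$, so the $\mathsf t_1$ component of $J^T\Theta^{-1}\nu$ is $-\frac3{16}$. Hence
$$g=-\tfrac3{16}P\mathsf t_1=\tfrac3{128}\mathsf v .$$

*The schedule.* For the remaining time, apply Lemma 6 with $\ell(s)=16e^{s/16}$. This schedule satisfies $\frac d{dt}(1/\lambda)=\frac1{16}$ until it is switched off. It gives $T\delta(T)\to256g=6\mathsf v$, and therefore $\mathcal E=O(1/T)$.

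The three terms of $\mathsf v$ change $\log Q$ at rates $-2$, $-1$ and $-5$. Consequently
$$T\Delta(T)\to\frac{10}{27}\cdot6\cdot8=\frac{160}9 .\qquad\square$$

## B An example where monotonicity is needed

Let
$$F(\theta)=\big((\theta_1-1)(1-\theta_3),\ 2(\theta_2-1)(1+2\theta_3)\big),\qquad y=0,\qquad\theta_*=(1,1,0).$$
Identify $\ker J$ with the third coordinate. Then $\nu=(1,\frac12)$, $A=1$ and $g=\frac12$, so Theorem 2 applies.

Solving $Dz\cdot\nabla L=0$ to second order, with $z=\delta_3$ on the interpolants, gives
$$z=\delta_3+\tfrac12\delta_1^2-\delta_2^2+O(\|\delta\|^3).$$
Start at $\theta_*$ with $\lambda=\rho$. Then $\delta_1$ and $\delta_2$ equal $-\rho t+O(t^2)$, while $\delta_3=O(t^3)$. Hence $z=-\frac12\rho^2t^2+O(t^3)$. A pulse of height $\rho$ and short fixed duration therefore makes $z$ negative. By continuity, the same pulse does so from every point sufficiently close to $\theta_*$.

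Now take $\theta(0)\in U_\rho$, so that $z>0$ initially. Use Theorem 2(a) to come sufficiently close to $\theta_*$, and then apply the pulse. At some finite time $z$ vanishes. Switch regularization off at that time. From then on $z=0$ and $r$ decays exponentially, so $\theta\to\theta_*$ exponentially by (S6).
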